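\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Rk}{\mathscr{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{How Many Samples Do Adversarial Features Need to Beat Sole Supervision?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It has been claimed that adding a Wasserstein discriminator to a supervised loss can only improve the empirical risk and the rate of convergence. We determine how far this holds for noiseless Gaussian linear regression with $n$ samples in dimension $d$ and an exactly optimized discriminator. The answer changes at $n\approx d^3$, although sole supervision needs only $d$ samples. First, for $d\ll n\ll d^3$ the augmented objective has exponentially many local minima with risk of order $d/n$, and this order is the worst possible up to a logarithm. Second, for $n\gg d^3\log^4n$ the true parameter is the only stationary point. Finally, for $n\gg d^3\log^5n$ gradient flow reaches it exactly, in time $\frac13\log n+O(1)$ from a unit vector at a small constant distance, and we prove the matching lower bound. The gain comes from a finite-sample gradient in directions where the population Wasserstein distance is constant.
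\end{abstract}

\section{Introduction}

Many image synthesis systems train a predictor on the sum of a paired loss and an adversarial loss~\cite{goodfellow,isola,ledig}. Rout~\cite{rout19} asked whether the second term provably helps. That paper argues that a Wasserstein discriminator~\cite{wgan} keeps the gradient from vanishing near the optimum. Its Theorems 4.1 and 4.2 conclude that augmented training has no larger empirical risk, and needs no more iterations, than sole supervision. The argument compares a lower bound for one method with a lower bound for the other, so it does not order the methods themselves. A sequel~\cite{rout20} gives tighter complexity bounds, taking the adversarial gradient to be bounded below and positively correlated with the supervised one. Local rates for adversarial training are also known from linearization at an equilibrium~\cite{mescheder,becker}. These results do not say how much data makes the adversarial gradient trustworthy.

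Two other lines of work are close to ours. For smooth losses that are averages over samples, about $d\log d$ samples transfer a nondegenerate population landscape to the empirical one~\cite{mei}. For nonsmooth losses, spurious minima can appear next to population saddles~\cite{wang}. The adversarial term is not an average over samples, and the population objective in our example has no saddles. Next, for a linear predictor with scalar output, the adversarial term is a loss for regression with shuffled labels. That problem has a lattice algorithm in the noiseless case~\cite{hsu} and sharp thresholds for recovering the permutation~\cite{lufkin}. Gong, Wu and Xu~\cite{gong} show that a sliced Wasserstein test detects the hidden dependence at noise level $o(1/(d\log d))$, so the length scale $1/d$ that governs our results already appears there. To our knowledge, the gradients and local minima of this loss at that scale, and their competition with a paired loss, have not been determined. This leaves three questions.
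\begin{itemize}
\item Where does an optimal discriminator supply a gradient that points toward the truth?
\item How much worse than sole supervision can augmented training be?
\item When it is better, how much time can it save?
\end{itemize}

\subsection{Summary of Contributions}

We answer these questions for noiseless Gaussian linear regression, trained by gradient flow against the optimal $1$-Lipschitz discriminator. With the unit adversarial weight used in~\cite{rout19}, the following hold with high probability.
\begin{itemize}
\item On the unit sphere, at angle $t$ from the truth, the discriminator pulls toward the truth with force at least $c\min\{1,(nt)^{-1/2}\}$. The pull extends to angle $1/d$, up to logarithms, and no further (Theorems 3.2 and 3.3).
\item For $Cd\le n\le cd^3$ there are at least $2^d$ local minima with risk at least $cd/n$. Training started near them is trapped forever, so both comparisons asserted in~\cite{rout19} fail. For $n\ge Cd\log n$, no stationary point has risk above $Cd\log n/n$ (Theorem 4.1).
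\item For $n\ge Cd^3\log^4n$ there are no spurious stationary points. For a general weight $\gamma$, the threshold in the near optimal region is $n\approx\gamma^2d^3$ (Theorem 4.1).
\item For $n\ge Cd^3\log^5n$, training reaches zero risk in finite time. The discriminator saves at most a constant amount of time until the parameter error is $n^{-1/3}$, and then removes that error in constant time (Theorem 4.2).
\end{itemize}

\section{Preliminaries}

The letters $c,C$ denote positive absolute constants that may change between occurrences. In hypotheses, $c$ is small enough and $C$ is large enough. We write $\varphi$ and $F$ for the standard normal density and distribution function, and
\[
\Delta=\sqrt{d\log n/n},\qquad q(t)=\min\{1,(nt)^{-1/2}\}.
\]

\textbf{Model.} Let $d\ge2$, let $x_1,\dots,x_n$ be independent $N(0,I_d)$ vectors, and let $y_i=\ip{\theta^*}{x_i}$ for a fixed unit vector $\theta^*$. The predictor is $f_\theta(x)=\ip{\theta}{x}$, which is the network of~\cite{rout19} without residual blocks. Its outputs $z_i=f_\theta(x_i)$ have empirical distribution $\mu_\theta$, and its empirical risk is $\Rk(\theta)=\frac1{2n}\sum_i(z_i-y_i)^2$.

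Let $W(\theta,\theta')$ be the Wasserstein-1 distance between $\mu_\theta$ and $\mu_{\theta'}$, and put $W(\theta)=W(\theta,\theta^*)$. By duality and the one-dimensional formulas~\cite{bobkov},
\begin{equation}\label{eq:W}
W(\theta)=\max_{\mathrm{Lip}(g)\le1}\frac1n\sum_i\big(g(y_i)-g(z_i)\big)
=\frac1n\sum_k|z_{(k)}-y_{(k)}|=\frac1n\int|D(s)|\,ds,
\end{equation}
where $z_{(k)},y_{(k)}$ are order statistics and $D(s)=\sum_i(\ind{y_i\le s}-\ind{z_i\le s})$. The augmented objective with adversarial weight $\gamma>0$ is
\[
\Phi(\theta)=\Rk(\theta)+\gamma W(\theta).
\]
For $\gamma=1$ this is the game of~\cite{rout19}, with the discriminator optimized over the usual $1$-Lipschitz class. The population version of $W$ is $\sqrt{2/\pi}\,\big|\|\theta\|-1\big|$, which does not depend on the direction of $\theta$.

\textbf{Training.} The function $W$ is continuous and piecewise linear. Call $\theta$ \emph{regular} if the $2n$ numbers $z_i,y_j$ are distinct. Almost surely, this excludes only finitely many hyperplanes. An output $z_i$ exceeds the label of the same rank exactly when $D(z_i)\ge0$, so at a regular point
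\begin{equation}\label{eq:grad}
\nabla W(\theta)=\frac1n\sum_i\sigma_ix_i,\qquad
\sigma_i=\begin{cases}+1,&D(z_i)\ge0,\\-1,&D(z_i)<0.\end{cases}
\end{equation}
The Clarke subdifferential $\partial W(\theta)$ is the convex hull of the limits of these gradients at regular points tending to $\theta$. A point is \emph{stationary} if $0\in\partial\Phi=\nabla\Rk+\gamma\,\partial W$. A \emph{trajectory} is a locally absolutely continuous curve with $\dot\theta(\tau)\in-\partial\Phi(\theta(\tau))$ for almost every $\tau$. For a locally Lipschitz semialgebraic function such as $\Phi$, every trajectory satisfies~\cite[Section 5]{davis}
\begin{equation}\label{eq:chain}
\frac{d}{d\tau}\Phi(\theta(\tau))=-\|\dot\theta(\tau)\|^2\quad\text{for almost every }\tau.
\end{equation}

\textbf{Coordinates.} For $\theta\ne0$ write $\theta=R\omega$ with $R>0$ and $\|\omega\|=1$. Let $t$ be the angle between $\omega$ and $\theta^*$, and put $r=R-1$ and $h=\|\theta-\theta^*\|$. For $0<t<\pi$, the unit vector $v=(\omega\cos t-\theta^*)/\sin t$ is orthogonal to $\omega$ and points in the direction of increasing angle. We have
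\begin{equation}\label{eq:polar}
\theta-\theta^*=(R-\cos t)\,\omega+(\sin t)\,v,\qquad \sin t\le h\le|r|+t.
\end{equation}
If $h<1$, then $t<\pi/2$ and $t\le2\sin t$. For one sample $x$, the variables $\zeta=\ip{\omega}{x}$ and $\xi=\ip{v}{x}$ are independent standard normals, and
\begin{equation}\label{eq:one}
z=R\zeta,\qquad z-y=(R-\cos t)\zeta+(\sin t)\xi.
\end{equation}

\textbf{A standard event.} Let $\widehat\Sigma=\frac1n\sum_ix_ix_i^\top$ and $m(\omega)=\frac1n\sum_i|\ip{\omega}{x_i}|$. Let $\mathcal E$ be the event that $\|\widehat\Sigma-I\|\le\epsilon$ and $|m(\omega)-\sqrt{2/\pi}|\le\epsilon$ for all unit $\omega$. For $d\le u\le n$ and $\epsilon=C\sqrt{u/n}$, it has probability at least $1-Ce^{-u}$ (see \cite[Theorem 4.6.1]{vershynin} and \cite[Lemma 2.1]{plan}). We take $u=d\log n$ under Assumption 3.1 below, and $u=d$ when only $n\ge Cd$ is assumed. In both cases $\epsilon\le0.01$. On $\mathcal E$ we have $\|x_i\|\le\sqrt{2n}$ and
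\begin{equation}\label{eq:lip}
W(\theta,\theta')\le0.81\|\theta-\theta'\|,\qquad W(R\omega,\omega)=|r|\,m(\omega)\ge0.78|r|.
\end{equation}
We intersect high probability events with $\mathcal E$ without further mention.

\section{Motivation}

\subsection{A Square Root Cusp in the Near Optimal Region}

\textbf{Assumption 3.1} The sample size satisfies $n\ge Cd\log n$.

\textbf{Lemma 3.1} \textit{The following hold for fixed parameters.}
\begin{enumerate}
\item[(i)] \textit{With probability at least $1-2e^{-u}$, $|W(\theta,\theta')-\E W(\theta,\theta')|\le C\|\theta-\theta'\|\sqrt{u/n}$.}
\item[(ii)] \textit{For unit vectors, $\E W(\omega,\omega')\le C\sqrt{\|\omega-\omega'\|/n}$.}
\item[(iii)] \textit{Fix $K\ge1$ and let constants depend on $K$. Suppose $0<t\le c$ and $|r|\le Kt$. For $s\in[0,1]$ and $0<\ell\le t$, one sample satisfies}
\[
\Pp(s-\ell<z\le s<y)\ge c\ell,\qquad \Pp(s\text{ lies between }y\text{ and }z)\le Ct.
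\]
\textit{If also $nt\ge1$, then $\E W(\theta)\ge c\sqrt{t/n}$.}
\end{enumerate}

\textit{Proof.} (i) By \eqref{eq:W}, $nW(\theta,\theta')=\|\sum_iD_i\|_{L^1}$ for independent functions $D_i$ with $\|D_i\|_{L^1}=|\ip{\theta-\theta'}{x_i}|$. As in~\cite{yurinskii}, the $i$th Doob martingale difference of this norm is at most $\|D_i\|_{L^1}+\E\|D_i\|_{L^1}$ in absolute value. It is therefore conditionally sub-Gaussian with parameter $C\|\theta-\theta'\|$, and Azuma's argument applies.

(ii) Let $Q(s)$ be the probability that $s$ lies between $z=\ip{\omega}{x}$ and $z'=\ip{\omega'}{x}$. Each $D_i(s)$ is centered with variance $Q(s)$, so $\E W(\omega,\omega')\le n^{-1/2}\int\sqrt Q$. By Cauchy--Schwarz,
\[
\Big(\int\sqrt Q\Big)^2\le\pi\int(1+s^2)Q(s)\,ds\le\pi\,\E\big[|z-z'|(1+z^2+z'^2)\big]\le C\|\omega-\omega'\|.
\]

(iii) In \eqref{eq:one} we have $R\in[1/2,2]$ and $|R-\cos t|\le(K+1)t$. The density of $z$ is at least $c$ on $[-1,1]$. Given such a $z$, the event $y-z>t$ has probability at least $c$. This gives the first bound. If $s$ lies between $y$ and $z$, then $|z-s|\le t|\xi|+2(K+1)t(|z-s|+1)$, so $|z-s|\le Ct(1+|\xi|)$. Independence of $z$ and $\xi$ gives the second bound.

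Finally, let $S$ be the difference of two independent copies of $D(s)$. It is a sum of $n$ independent bounded symmetric variables whose variances are of order $t$. Hence $\E S^2\ge cnt$ and $\E S^4\le C(nt)^2$. H\"older's inequality gives $2\E|D(s)|\ge\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}\ge c\sqrt{nt}$. Integrate over $s\in[0,1]$. \hfill$\square$

For a small absolute constant $a$, fixed in the next proof, put $t_0=a/d$. For a unit vector $\omega_0$ define
\[
U(\omega_0)=\{R\omega:\ |R-1|\le t_0,\ \angle(\omega,\omega_0)\le t_0\}.
\]
This set lies within distance $2t_0$ of $\omega_0$.

\textbf{Theorem 3.1} \textit{There are absolute constants $C_0\ge1$ and $b_0>0$ with the following properties.}
\begin{enumerate}
\item[(i)] \textit{Under Assumption 3.1, with probability at least $1-C/n$, every unit vector satisfies $W(\omega)\le C_0\,t\,(q(t)+\Delta)$.}
\item[(ii)] \textit{Let $n\ge Cd$ and $b=b_0/\sqrt{nd}$. For each fixed unit vector $\omega_0$, with probability at least $1-Ce^{-d}$,}
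\begin{equation}\label{eq:barrier}
W(\theta,\omega_0)\ge b\quad\text{for all }\theta\text{ on the boundary of }U(\omega_0).
\end{equation}
\end{enumerate}

\textit{Proof.} (i) For $t\le1/n$ use \eqref{eq:lip}. Otherwise apply Lemma 3.1(i),(ii) with $u=Cd\log n$ on a $1/n$-net of the sphere. The net point nearest to $\omega$ is within $2t$ of $\theta^*$. Hence $W(\omega)\le1/n+C\sqrt{t/n}+Ct\Delta$, and $1/n\le\sqrt{t/n}=tq(t)$.

(ii) By rotation invariance take $\omega_0=\theta^*$. Put $w=\sqrt{t_0/n}$, so that $t_0\sqrt{d/n}=\sqrt a\,w\le w$. Let $N_k$ be a $2^{-k}t_0$-net of the spherical cap $\{t\le t_0\}$, with $N_0=\{\theta^*\}$ and $|N_k|\le(3\cdot2^k)^d$. Apply Lemma 3.1(i),(ii) with $u=C(k+1)d$ to the pairs in $N_k\times N_{k+1}$ at distance at most $2^{1-k}t_0$. Except with probability $Ce^{-d}$, for all $k$, each such pair satisfies
\[
W(\omega,\omega')\le C2^{-k/2}w+C2^{-k}\sqrt{k+1}\,w\le C2^{-k/2}w.
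\]
Let $\pi_k\omega$ be a nearest point of $N_k$. Summing along the chain gives
\[
W(\omega,\pi_k\omega)\le C_12^{-k/2}w
\]
on the whole cap, with $C_1$ independent of $a$. In particular $W(\omega)\le C_1w$.

If $|r|\ge2(C_1+1)w$, then \eqref{eq:lip} gives $W(R\omega)\ge|r|/2-C_1w\ge w$. This covers the faces $|r|=t_0$, since $n\ge Cd$ makes $t_0/w=\sqrt{nt_0}$ large.

The remaining boundary points have $t=t_0$ and $|r|<2(C_1+1)w$. Fix $k\ge2$, replace $\omega$ by $\pi_k\omega$, and round $r$ toward zero to a multiple of $2^{-k/2}w$. This changes $W$ by at most $(2C_1+1)2^{-k/2}w$. There are at most $e^{Ckd}$ resulting points, and each has $t_0/2\le t\le t_0$ and $|r|\le2t$. By Lemma 3.1(i),(iii), except with probability $Ce^{-d}$, all of them satisfy $W\ge(c_1-C\sqrt{ka})w$, where $c_1>0$ is absolute. Choose $k$ large and then $a$ small. Then $W\ge\min\{1,c_1/2\}\,w$ on the whole boundary. \hfill$\square$

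Theorem 3.1 says that a typical unit vector sits at the bottom of its own well, of width about $1/d$ and depth about $1/\sqrt{nd}$. Bounds on values do not exclude stationary points inside a well. For that we need the gradient.

\subsection{Useful Gradients from an Optimal Discriminator}

Let $t_*=a_*/(d\log^{3/2}n)$ for a small absolute constant $a_*$, and let $\Omega=\{\theta:h<1,\ R\sin t>n^{-5}\}$.

\textbf{Theorem 3.2} \textit{Under Assumption 3.1, with probability at least $1-C/n$, the following hold for all $\theta\in\Omega$ and all $p\in\partial W(\theta)$.}
\begin{enumerate}
\item[(i)] $\ip{p}{v}\ge-C\Delta$.
\item[(ii)] \textit{If $t<t_*$ and $|r|\le8W(\omega)$, then $\ip{p}{v}\ge c\,q(t)$.}
\end{enumerate}

\textit{Proof.} For $t<t_*$, the ratio $q(t)/\Delta$ exceeds any prescribed constant, by the choice of $a_*$ and Assumption 3.1. Put $K=17C_0$. On the event of Theorem 3.1(i), the points in (ii) thus belong to the deterministic open set
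\[
\Omega'=\{\theta\in\Omega:\ t<t_*,\ |r|<Ktq(t)\}.
\]
It suffices to prove (i) on $\Omega$ and the bound $cq(t)-C\Delta$ on $\Omega'$, with $c,C$ independent of $a_*$. In Steps 1 and 2 we fix $\theta$ and let the number of samples be Poisson with mean $n$, keeping the definitions of $D$ and $\sigma_i$.

\emph{Step 1: the angular gradient is an occupation time plus noise.} Split the samples into the independent Poisson processes $\Pi_+=\{z>y\}$ and $\Pi_-=\{z<y\}$. Then
\[
D(s)=\#\{\Pi_+:y\le s<z\}-\#\{\Pi_-:z\le s<y\}.
\]
By \eqref{eq:one}, $z>y$ means $\xi>\beta\zeta$, where $\beta=(\cos t-R)/\sin t$. Since $\E[\xi\ind{\xi>u}]=\varphi(u)$,
\[
\E[\xi;\,z>y,\,z\in ds]=-\E[\xi;\,z<y,\,z\in ds]=\alpha(s)\,ds,\qquad \alpha(s)=R^{-1}\varphi(s/R)\varphi(\beta s/R).
\]

Reveal all of $\Pi_+$, and then reveal $\Pi_-$ in increasing order of $z$. The process $D(s-)$ is predictable for this filtration, and a point of $\Pi_-$ has $\sigma_i=1$ exactly when $D(z_i-)\ge1$. Therefore
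\[
\sum_{\Pi_-}\sigma_i\xi_i=-n\int\alpha(s)\big(2\cdot\ind{D(s)\ge1}-1\big)ds+M_-,
\]
where $M_-$ is a compensated Poisson integral of a predictable function of absolute value $|\xi|$.

Now instead reveal all of $\Pi_-$, and then $\Pi_+$ in decreasing order of $z$. The process $D(s)$ is predictable for this reversed filtration, so in the same way
\[
\sum_{\Pi_+}\sigma_i\xi_i=n\int\alpha(s)\big(2\cdot\ind{D(s)\ge0}-1\big)ds+M_+.
\]
The two integrands cancel unless $D(s)=0$. Adding gives
\begin{equation}\label{eq:local}
\frac1n\sum_i\sigma_i\xi_i=2\int\alpha(s)\ind{D(s)=0}\,ds+\frac{M_++M_-}{n}.
\end{equation}
The exponential supermartingale of a Poisson integral gives, for $|\lambda|\le1$,
\[
\E e^{\lambda M_\pm}\le\exp\big(n\,\E[e^{|\lambda\xi|}-1-|\lambda\xi|]\big)\le e^{Cn\lambda^2}.
\]
Taking $|\lambda|=\Delta$ shows that $|M_+|+|M_-|\le Cn\Delta$ except with probability $n^{-25d}$.

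\emph{Step 2: the occupation time is large on $\Omega'$.} Write $q=q(t)$. For $s\in[0,1]$, $D(s)$ is a difference of independent Poisson variables with means $\lambda_+$ and $\lambda_-$. By Lemma 3.1(iii), $cnt\le\lambda_++\lambda_-\le Cnt$. Also
\[
|\lambda_+-\lambda_-|=n|F(s)-F(s/R)|\le Cn|r|\le C\sqrt{nt}.
\]
Thus $(\sqrt{\lambda_+}-\sqrt{\lambda_-})^2\le C$. The series and integral formulas for the Bessel function $I_0$ give
\[
\Pp(D(s)=0)=e^{-(\sqrt{\lambda_+}-\sqrt{\lambda_-})^2}\,\frac1\pi\int_0^\pi e^{-2\sqrt{\lambda_+\lambda_-}(1-\cos\phi)}d\phi\ge cq.
\]

Place $N=\lfloor1/t\rfloor$ consecutive windows of length $t$ in $[0,1]$. Let $\Lambda$ be the measure of $\{D=0\}$ in one window, so that $\E\Lambda\ge ctq$. For $s<s'$ in the window, the samples with $s<z\le s'<y$ do not affect $D(s)$, and each lowers $D(s')$ by one. Their number is independent of the other samples and is Poisson with mean at least $cn(s'-s)$. Bounding the largest atom of this Poisson law gives
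\[
\Pp\big(D(s')=0\mid D(s)=0\big)\le\min\{1,C(n(s'-s))^{-1/2}\}.
\]
Integration yields $\E\Lambda^2\le Ctq\,\E\Lambda$. By the Paley--Zygmund inequality, $\Pp(\Lambda\ge c_2tq)\ge2c_2$ for an absolute constant $c_2>0$.

Call a sample \emph{long} if $|y-z|>Jt$, where $J=\lceil C\sqrt{\log n}\rceil$. Since $y-z$ is $N(0,h^2)$ with $h\le(K+1)t$, a sample is long with probability at most $n^{-2}$. Call a window \emph{good} if $\Lambda\ge c_2tq$ after all long samples are deleted. This has probability at least $2c_2-1/n\ge c_2$. Within a residue class modulo $J+2$, these events depend on disjoint parts of the Poisson process and are independent. By Hoeffding's inequality in each class, at least $c_2N/2$ windows are good, except with probability $(J+2)e^{-cN/J}$.

The long samples affect at most $B=\sum_{\rm long}(|y_i-z_i|/t+2)$ windows. By the Poisson exponential formula and Cauchy--Schwarz,
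\[
\log\E e^B\le n\,\E\big[e^{|y-z|/t+2};\ \text{long}\big]\le C.
\]
So $B\le c_2N/4$ except with probability $Ce^{-cN}$. Since $t<t_*$, the two failure probabilities add up to at most $n^{-25d}$ when $a_*$ is small. Outside these events, $\{D=0\}\cap[0,1]$ has measure at least $cq$. Moreover $\alpha\ge c$ on $[0,1]$, because $|\beta|\le2(K+1)$. The integral in \eqref{eq:local} is therefore at least $cq$.

\emph{Step 3: uniformity.} Conditioning on exactly $n$ samples multiplies failure probabilities by at most $3\sqrt n$. Choose $n^{-20}$-nets inside $\Omega$ and $\Omega'$, each with at most $n^{21d}$ points. The net points are almost surely regular. By \eqref{eq:grad} and Steps 1 and 2, the required bounds hold at all of them with probability at least $1-C/n$.

At a net point $\theta'$, call $i$ \emph{fragile} if its output $z_i'$ is within $n^{-19}$ of a label or of another output. Given the labels, the outputs are independent normals with standard deviation greater than $n^{-5}$. Reveal them in order of index. Each falls within $n^{-19}$ of a label or an earlier output with conditional probability at most $2n^{-13}$. This happens $3d$ or more times with probability at most $(2n^{-12})^{3d}\le n^{-33d}$. The same holds in the reverse order. Hence, with probability at least $1-C/n$, every net point has at most $6d$ fragile indices.

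Let $\theta$ be a regular point of $\Omega$ or $\Omega'$, and let $\theta'$ be a nearest point of the corresponding net. Outputs differ by at most $\sqrt{2n}\,n^{-20}\le n^{-19}/2$, so $\sigma_i=\sigma_i'$ unless $i$ is fragile. Consequently
\[
\|\nabla W(\theta)-\nabla W(\theta')\|\le n^{-1}\sqrt{2n}\,\|\sigma-\sigma'\|\le C\sqrt{d/n}.
\]
Also $\|v-v'\|\le Cn^{-10}$, since $R$ and $\sin t$ are at least $n^{-5}/2$ on $\Omega$. The bounds thus hold at all regular points, with a larger $C$. They extend to $\partial W$ by taking limits and convex combinations. \hfill$\square$

The use of one forward and one backward martingale in Step 1 follows an idea from stochastic calculus~\cite{lyons,follmer}. Identity \eqref{eq:local} shows that the useful gradient comes from the set where the two empirical distribution functions agree exactly. The next lemma covers the radial direction and the immediate neighbourhood of $\theta^*$.

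\textbf{Lemma 3.2} \textit{Under Assumption 3.1, with probability at least $1-C/n$, the following hold for all $\theta\neq0$ and $p\in\partial W(\theta)$.}
\begin{enumerate}
\item[(i)] \textit{If $|r|>8W(\omega)$, then $\mathrm{sign}(r)\ip{p}{\omega}\ge1/2$.}
\item[(ii)] \textit{If $h<n^{-4}$, then $\ip{p}{\theta-\theta^*}\ge h/2$.}
\end{enumerate}

\textit{Proof.} (i) The order of the outputs does not depend on $R>0$, so $R\mapsto W(R\omega)$ is convex. At regular points, and hence for all subgradients,
\[
r\ip{p}{\omega}\ge W(R\omega)-W(\omega)\ge0.78|r|-2W(\omega).
\]
(ii) With probability at least $1-1/n$, the labels are more than $n^{-3}$ apart. For $h<n^{-4}$ the outputs then have the same order as the labels. On this ball $W(\theta)=\frac1n\sum_i|\ip{\theta-\theta^*}{x_i}|$ is convex, so $\ip{p}{\theta-\theta^*}\ge W(\theta)\ge0.78h$. \hfill$\square$

\subsection{Misleading Gradients Beyond Angle $1/d$}

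We next show that the sphere has room for more wells than there are distinguishable output distributions. The count of distributions is an empirical analogue of the quantization of Brownian motion~\cite{luschgy}.

\textbf{Lemma 3.3} \textit{For each integer $k\ge1$, one can assign codes to some empirical distributions of $n$ real numbers, using at most $e^{Ck}$ codes, so that the following hold. Two distributions with the same code are at Wasserstein distance at most $C/\sqrt{nk}$. A standard normal sample receives a code with probability at least $1-C/k$.}

\textit{Proof.} Put $s=\tan\phi$ and $\chi_y(\phi)=(1+s^2)(\ind{y\le s}-F(s))$, with value zero at $\phi=\pm\pi/2$. Associate with a sample the function $Z=n^{-1/2}\sum_i\chi_{y_i}$. The Wasserstein distance between two samples is $n^{-1/2}\|Z-Z'\|_{L^1(d\phi)}$.

For standard normal $y$ and $0\le s<s'$, the increment $\chi_y(\phi')-\chi_y(\phi)$ is the centered version of
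\[
(1+s^2)\ind{s<y\le s'}-(s'^2-s^2)\ind{y>s'}.
\]
The first term has second moment at most $\int_s^{s'}(1+u^2)^2\varphi(u)du$. The second has $L^2$ norm at most $\int_s^{s'}2u\sqrt{1-F(u)}\,du$. Both integrals are at most $C(\phi'-\phi)$. By symmetry and the triangle inequality, $\E(Z(\phi)-Z(\phi'))^2\le C|\phi-\phi'|$ for all $\phi,\phi'$.

Let $\phi_j=-\pi/2+j\pi/k$, and define
\[
A=\sum_{j=0}^{k-1}|Z(\phi_{j+1})-Z(\phi_j)|,\qquad
B=\sum_{j=0}^{k-1}\int_{\phi_j}^{\phi_{j+1}}|Z(\phi)-Z(\phi_j)|\,d\phi.
\]
Then $\E A\le C\sqrt k$ and $\E B\le C/\sqrt k$. Both $A$ and $kB/\pi$ are seminorms of $Z$ bounded by its total variation, and $\chi_y$ has total variation at most $C(1+y^2)$. The Efron--Stein inequality gives $\mathrm{Var}\,A\le C$ and $\mathrm{Var}\,B\le C/k^2$. So $A\le C\sqrt k$ and $B\le C/\sqrt k$ with probability at least $1-C/k$.

When these two bounds hold, assign the code $(\lfloor\sqrt kZ(\phi_j)\rfloor)_{j=0}^k$. This integer sequence starts at zero and has total variation at most $\sqrt kA+k\le Ck$. There are at most $e^{Ck}$ such sequences. Equal codes imply $\|Z-Z'\|_{L^1}\le B+B'+\pi/\sqrt k$. \hfill$\square$

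\textbf{Theorem 3.3} \textit{There is an absolute constant $\kappa\in(0,1)$ such that the following holds for $n\ge Cd$ and each fixed $\eta\in(0,1]$. With probability at least $1-C/d$, there are $2^d$ unit vectors $\omega_j$ within distance $\eta$ of $\theta^*$ such that}
\begin{enumerate}
\item[(i)] \textit{the points $\theta^*,\omega_1,\dots,\omega_{2^d}$ are pairwise more than $\kappa\eta$ apart;}
\item[(ii)] \textit{$W(\omega_j)\le b/4$, while $W\ge3b/4$ on the boundary of $U(\omega_j)$.}
\end{enumerate}

\textit{Proof.} Apply Lemma 3.3 with $k$ a large constant multiple of $d$, so that equal codes imply distance at most $b/4$. Call a unit vector $\omega$ \emph{typical} if $\mu_\omega$ has a code and \eqref{eq:barrier} holds with $\omega_0=\omega$. Each fixed unit vector is typical with probability at least $1-C/d$. The codes divide the typical vectors into at most $e^{C_2d}$ classes.

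Call a typical $\omega$ \emph{isolated} if its class does not contain $2^d$ further points within distance $\eta$ of $\omega$ which, together with $\omega$, are pairwise more than $\kappa\eta$ apart. By greedy selection, the part of the class within distance $\eta$ of an isolated point is covered by $2^d$ caps of radius $\kappa\eta$.

Let $\nu(u)$ be the uniform measure of a cap of Euclidean radius $u$. Fix the data and a class, and take a maximal family of its isolated points that are pairwise more than $\eta$ apart. The family has at most $1/\nu(\eta/2)$ members. Every isolated point of the class is within $\eta$ of a member. The isolated points of the class therefore have measure at most
\[
2^d\,\frac{\nu(\kappa\eta)}{\nu(\eta/2)}\le2^d(C\kappa)^{d-1}.
\]
Here we used that a cap of angular radius $\vartheta$ has measure proportional to $\int_0^\vartheta\sin^{d-2}u\,du$. For small enough $\kappa$, the isolated points of all classes together have measure at most $e^{-d}$.

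These definitions involve only the inputs $x_i$, and they commute with rotations. Thus every fixed unit vector is isolated with the same probability, which by Fubini's theorem is at most $e^{-d}$. With probability at least $1-C/d$, then, $\theta^*$ is typical and not isolated. This gives (i) and $W(\omega_j)\le b/4$. On the boundary of $U(\omega_j)$, we have $W(\theta)\ge W(\theta,\omega_j)-W(\omega_j)\ge3b/4$. \hfill$\square$

For $d\ge C$, the choice $\eta=8t_0/\kappa$ shows that $W$ has $2^d$ spurious local minima within distance $C/d$ of $\theta^*$. By Theorem 3.2 and Lemma 3.2, it has no stationary point other than $\theta^*$ within distance $t_*/2$. So the discriminator is reliable up to distance $1/d$, apart from logarithms, and more data does not extend this range. Supervision must bring the parameter that close against adversarial noise of size $\gamma\sqrt{d/n}$. Equating the two scales suggests the threshold $n\approx\gamma^2d^3$, which we now prove.

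\section{Adversarial features are reliable exactly above a cubic sample size}

\subsection{Empirical Risks}

\textbf{Definition 4.1} The near optimal region is the ball $h\le0.9$. We define $\Rk_{aug}$ as the largest empirical risk at which augmented training can halt there:
\[
\Rk_{aug}=\sup\{\Rk(\theta):\ 0\in\partial\Phi(\theta),\ h\le0.9\}.
\]
The corresponding quantity for sole supervision is $\Rk_{sup}=0$, almost surely, whenever $n\ge d$. For $\gamma\le1$, restricting to the ball loses nothing on $\mathcal E$, because \eqref{eq:lip} forces $0.99h\le0.81\gamma$ at every stationary point in $\mathbb R^d$.

\textbf{Theorem 4.1} \textit{Let $\gamma>0$.}
\begin{enumerate}
\item[(i)] \textit{Suppose $d\ge C$ and $Cd\le n\le c\gamma^2d^3$. With probability at least $1-C/d$, the near optimal region contains at least $2^d$ local minima of $\Phi$ with}
\[
\Rk(\theta)\ge c\min\{1,\gamma^2d/n\}.
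\]
\textit{Each has a neighbourhood from which every trajectory obeys this lower bound for all time.}
\item[(ii)] \textit{Under Assumption 3.1, with probability at least $1-C/n$,}
\[
\Rk_{aug}\le C\gamma^2d\log n/n.
\]
\item[(iii)] \textit{If Assumption 3.1 holds and $n\ge C\gamma^2d^3\log^4n$, then with probability at least $1-C/n$, the only stationary point in the near optimal region is $\theta^*$. In particular $\Rk_{aug}=0$.}
\end{enumerate}

\textit{Proof.} (i) Apply Theorem 3.3 with
\[
\eta=\min\Big\{\frac12,\frac{\gamma b}{16t_0}\Big\}=\min\Big\{\frac12,\frac{b_0}{16a}\,\gamma\sqrt{d/n}\Big\}.
\]
The hypotheses give $\kappa\eta\ge8t_0$. The balls of radius $2t_0$ about the $\omega_j$ are therefore disjoint, and on them $\kappa\eta/2\le h\le5\eta/4$ and $\|\nabla\Rk\|\le2\eta$. For $\theta$ on the boundary of $U(\omega_j)$,
\[
\Phi(\theta)-\Phi(\omega_j)\ge\gamma b/2-4\eta t_0\ge\gamma b/4>0.
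\]
So the minimum of $\Phi$ over $U(\omega_j)$ is attained in the interior. Near a minimizer, $\Phi$ is below its minimum over the boundary. By \eqref{eq:chain}, a trajectory started there never leaves $U(\omega_j)$, where $\Rk\ge c\eta^2$.

(ii) Work on the events of Theorem 3.2 and Lemma 3.2. Let $\theta\ne\theta^*$ be stationary with $h\le0.9$, and choose $p\in\partial W(\theta)$ with $\widehat\Sigma(\theta-\theta^*)+\gamma p=0$. Lemma 3.2(ii) gives $h\ge n^{-4}$. The component along $\omega$ satisfies
\[
\big|r+(1-\cos t)+\gamma\ip{p}{\omega}\big|\le\epsilon h.
\]
If $|r|>8W(\omega)$, Lemma 3.2(i) gives $|r|+\gamma/2\le t^2/2+\epsilon(|r|+t)$. Since $t<\pi/2$, this implies $|r|\le t$ and $\gamma\le2t$. Otherwise $|r|\le8W(\omega)\le8t$. In both cases $h\le9t$. Together with $R\ge0.1$, this places $\theta$ in $\Omega$. The component along $v$ and Theorem 3.2(i) now give
\begin{equation}\label{eq:tan}
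0.4\,t\le\sin t-\epsilon h\le-\gamma\ip{p}{v}\le C\gamma\Delta.
\end{equation}
Thus $\Rk(\theta)\le h^2\le C\gamma^2\Delta^2$.

(iii) Consider the same stationary point. By \eqref{eq:tan} and Assumption 3.1, $t<\gamma/2$. This excludes the first case above, so $|r|\le8W(\omega)$. The new hypothesis gives $t\le C\gamma\Delta<t_*$. Theorem 3.2(ii) then yields $\ip{p}{v}>0$, which contradicts \eqref{eq:tan}. \hfill$\square$

At unit weight, the worst stationary risk thus follows $d/n$ down to about $d^{-2}$ and then drops to zero. Below the threshold, start both methods in one of the neighbourhoods from part (i). The risk of sole supervision decays exponentially, while the augmented risk stays bounded away from zero. No multiplicative constant can therefore repair a general comparison of the two risks, or of the times needed to reach a given small risk.

\subsection{Rate of Convergence}

\textbf{Definition 4.2} For a trajectory of $\Phi$, let $T_{aug}$ be the first time at which $\theta=\theta^*$. Define $T_{sup}$ in the same way for the gradient flow of $\Rk$. Write $h_0=\|\theta(0)-\theta^*\|$ and $\rho=n^{-1/3}$.

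Under sole supervision, $\theta(\tau)-\theta^*=e^{-\tau\widehat\Sigma}(\theta(0)-\theta^*)$, so $T_{sup}=\infty$ unless $h_0=0$.

\textbf{Theorem 4.2} \textit{Let $\gamma=1$ and $n\ge Cd^3\log^5n$. With probability at least $1-C/n$, the following hold for all trajectories.}
\begin{enumerate}
\item[(i)] \textit{$T_{aug}$ is finite for every starting point in $\mathbb R^d$. If $\|\theta(0)\|=1$, then $T_{aug}\le\log(1+h_0/\rho)+C$.}
\item[(ii)] \textit{Let $\|\theta(0)\|=1$ and $h_0\le1/20$. For every $h_1\in[\rho,h_0]$, reaching distance $h_1$ takes time at least $\log(h_0/h_1)-C$. Consequently}
\[
\big|T_{aug}-\log(1+n^{1/3}h_0)\big|\le C.
\]
\end{enumerate}

\textit{Proof.} The hypothesis implies Assumption 3.1, gives $\Delta\le\rho$ and $\epsilon\le C\rho$, and makes $t_*/\rho$ as large as we need. Work on the events of Theorem 3.1(i), Theorem 3.2 and Lemma 3.2. Put $V=\sqrt{2\Phi}$, so that $V\ge0.99h$ everywhere. Define the tube
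\[
\mathcal T=\{\theta:\ h\le0.9,\ |r|\le8W(\omega)\}.
\]
We first bound the norm of $G=\widehat\Sigma(\theta-\theta^*)+p\in\partial\Phi(\theta)$ from below for $\theta\ne\theta^*$.

\emph{Outside the tube.} If $h>0.9$, then $\|G\|\ge0.99h-0.81\ge0.08$. If $h\le0.9$, Lemma 3.2(i) gives
\[
\|G\|\ge\mathrm{sign}(r)(R-\cos t)+\tfrac12-\epsilon.
\]
For $r>0$ the first term is positive. For $r<0$, the inequality $h^2=R^2+1-2R\cos t\le0.81$ gives $\cos t-R\ge-R/2+0.095/R\ge-0.405$. So $\|G\|\ge0.08$ everywhere outside $\mathcal T$.

\emph{Inside the tube.} Here $h/9\le t\le2h$. Theorem 3.1(i) gives
\[
W(\omega)\le C(\sqrt t\,\rho^{3/2}+t\rho)\le C\rho(h+\rho).
\]
The same bound holds, with a larger $C$, for $|r|$ and for $W(\theta)\le W(\omega)+|r|$. Hence there is an absolute constant $C_3$ with
\begin{equation}\label{eq:tube}
V\le h+C_3\rho\quad\text{on }\mathcal T.
\end{equation}
If $h<n^{-4}$, Lemma 3.2(ii) gives $\|G\|\ge1/2$. Otherwise $\theta\in\Omega$, and
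\[
\|G\|\ge\ip{G}{v}\ge\sin t-\epsilon h+\ip{p}{v}\ge0.4t+\ip{p}{v}.
\]
For $t<t_*$ the last expression is at least $0.4t+cq(t)\ge c(t+\rho)$, because $q$ is nonincreasing and $q(\rho)=\rho$. For $t\ge t_*$ it is at least $0.4t-C\Delta\ge c(t+\rho)$. In addition, \eqref{eq:polar} gives $\sin t\ge h-|r|-t^2/2$, so $\|G\|\ge h-C\rho-2h^2$.

Combining these bounds with \eqref{eq:tube} and $V\ge0.99h$, we obtain $\|G\|\ge c\rho$ for all $\theta\ne\theta^*$, and
\[
\|G\|\ge\Psi(V):=\max\{c(V+\rho),\ V-C\rho-CV^2\}\qquad\text{for }0<V\le3.
\]
The constants are chosen so that $\Psi\le0.08$ on $[0,3]$. This covers the points outside the tube and those with $h<n^{-4}$.

(i) By \eqref{eq:chain}, $\dot\Phi\le-c\rho^2$ until $\theta^*$ is reached, so $T_{aug}$ is finite. For a unit starting vector, the initial value $V_0$ satisfies $V_0\le3$ and $V_0\le C(h_0+\rho)$, by \eqref{eq:lip} and \eqref{eq:tube}. Since $\dot V=-\|\dot\theta\|^2/V$,
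\[
T_{aug}\le\int_0^{V_0}\frac{V\,dV}{\Psi(V)^2}.
\]
For a large constant $C'$ and a small constant $c'$, the ranges $V\le C'\rho$ and $V\ge c'$ contribute $O(1)$. Between them the integrand is at most $1/V+C\rho/V^2+C$. This gives the upper bound.

(ii) The starting point lies in $\mathcal T$, so $V\le V_0\le h_0+C_3\rho\le0.08$ throughout. At almost every time outside the tube we have $\|\dot\theta\|\ge0.08\ge V$, and therefore
\[
\dot V-\dot h\le-\|\dot\theta\|^2/V+\|\dot\theta\|\le0.
\]
Together with \eqref{eq:tube}, this shows that $V\le H:=h+C_3\rho$ along the whole trajectory. Hence
\[
-\frac{\dot V}{V}=\frac{\|\dot\theta\|^2}{V^2}\ge\Big(\frac{\dot H}{H}\Big)^2\ge-2\frac{\dot H}{H}-1.
\]
Integrate up to the first time $\tau_1$ at which $h=h_1$, and mark values at that time by the subscript $1$. This gives $\tau_1\ge2\log(H_0/H_1)-\log(V_0/V_1)$. Now $V_0\le H_0$, and $h_1\ge\rho$ gives $V_1\ge0.99h_1\ge cH_1$. Thus $\tau_1\ge\log(H_0/H_1)-C\ge\log(h_0/h_1)-C$. The last claim follows from (i) and the choice $h_1=\rho$. Its lower bound is trivial when $h_0<\rho$. \hfill$\square$

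Since $\epsilon\log n\le C$, sole supervision also reaches each distance $h_1\in[\rho,h_0]$ in time $\log(h_0/h_1)+O(1)$. The advantage described in~\cite{rout19} is therefore real above the threshold, and it is confined to parameter errors of order $n^{-1/3}$ or less.

\section{Conclusion}

For Gaussian linear regression against an optimal Wasserstein discriminator, about $d^3$ samples are necessary and sufficient for the augmented objective to be free of spurious local minima. With fewer samples, the discriminator creates exponentially many traps, and the worst has risk $d/n$ up to a logarithm. With more, it turns asymptotic convergence into exact convergence, at a time that we determined up to an additive constant.

The two sides of the threshold differ by a factor $\log^4n$. The traps depend on the data, and we have not proved that a start chosen independently of the data falls into one. Our results concern scalar noiseless labels and continuous time. Vector outputs, discrete steps and partially trained discriminators would need further arguments.

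\end{document}
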